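\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsthm,amssymb,amsfonts}
\usepackage{natbib}

\newcommand{\A}{\mathbf{A}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{{\boldsymbol{\pi}}}
\newcommand{\B}{\mathbf{B}_\p}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\mmatrix}{\textnormal{\textsc{polytope-M-matrix}}}
\newcommand{\gap}{\textnormal{\textsc{gap-M-matrix}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\begin{document}

\title{$\ER$-completeness and optimal inapproximability \\ of polytope M-matrix testing}
\author{Claude}
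\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deciding whether the convex hull of a list of matrices contains a nonsingular M-matrix is known to be NP-hard. We prove that it is complete for the existential theory of the reals, already for tridiagonal matrices with at most three nonzero entries each, all $\pm1$. We also determine how well the associated optimization problem, minimizing the spectral radius over the convex hull of nonnegative $n\times n$ matrices, can be approximated. For every fixed $s$, the factor $1+n/s$ is attainable in polynomial time with exponent $O(s)$. The order of this exponent is optimal under the exponential time hypothesis, and no computably sublinear factor is attainable in polynomial time unless $\mathrm{FPT}=\mathrm{W}[1]$.
\end{abstract}

\section{Introduction}

A positive linear system in continuous time is asymptotically stable exactly when the negative of its matrix is a nonsingular M-matrix. This property has many characterizations, and it can be checked in polynomial time \citep{Berman94}. When the system is uncertain, or when a designer may mix several modes of operation, one is given a polytope of matrices, and the question is whether some member has the property.

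\citet{Vlassis12} proved that this question is NP-hard; see also \citet[theorem 3]{Vlassis14}. \citet{Fercoq14} independently proved NP-hardness of a related spectral radius minimization problem. To our knowledge, NP-hardness has remained the strongest result on the question. It does not say whether the problem belongs to NP, nor whether it stays hard when the polytope is promised to contain a matrix with a wide stability margin. The closest later work we know concerns Markov chains whose transition matrix ranges over a polytope given by halfspaces: \citet[theorem 45]{Suilen26} show that verifying a bound on the discounted reward is complete for the universal theory of the reals.

In this note we settle both points. First, the problem is complete for $\ER$, the class of problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. One has $\mathrm{NP}\subseteq\ER\subseteq\mathrm{PSPACE}$ \citep[see][]{Matousek14}, so the problem is in NP only if $\mathrm{NP}=\ER$. Hardness holds for very sparse matrices, at the least sparsity level where it can hold unless $\mathrm{NP}=\ER$.

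Second, we measure the stability margin as a factor on the spectral radius, and show that the problem becomes tractable precisely when this factor is linear in the dimension. Testing all averages of a fixed number of vertices turns out to be optimal, under standard assumptions, both in the order of the margin it needs and in the order of the exponent of its running time. We close with the consequences for stabilization and for spectral radius minimization.

\section{The \mmatrix{} problem}

Inequalities between vectors or matrices are entrywise, $\rho$ denotes the spectral radius, $\e_i$ the $i$th unit vector, and $\Delta$ the probability simplex. A Z-matrix is a real square matrix with no positive entry off the diagonal. It is a nonsingular M-matrix if its spectrum lies in the open right half-plane. For a Z-matrix $\A$, this is equivalent to each of the following \citep[chapter 6]{Berman94}:
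\begin{itemize}
\item[(M1)] the leading principal minors of $\A$ are positive;
\item[(M2)] $\A\pv>0$ for some vector $\pv>0$;
\item[(M3)] $\rho(\N)<\lambda$, where $\A=\lambda\I-\N$ is any splitting with $\N\ge0$.
\end{itemize}
By (M2), a Z-matrix that is entrywise at least a nonsingular M-matrix is again one. The property is also invariant under positive scaling and fails for the zero matrix. Hence `convex' can be replaced by `nonnegative' in the following problem.

\begin{problem}[The \mmatrix{} problem]
For rational $n\times n$ matrices $\A_1,\dots,\A_k$, decide whether some convex combination $\B=\sum_i\pi_i\A_i$, $\p\in\Delta$, is a nonsingular M-matrix.
\end{problem}

\begin{theorem}\label{th-er}
The \mmatrix{} problem is $\ER$-complete. It remains so for Z-matrices $\A_i$ that have at most three nonzero entries each, all equal to $\pm1$, and that share a block diagonal form with blocks of order at most two.
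\end{theorem}

\begin{proof}
By (M2), the answer is yes if and only if there are $\p\in\Delta$ and $\pv>0$ such that $\B$ is a Z-matrix and $\B\pv>0$. This proves membership in $\ER$.

For hardness we reduce from the realizability of simple order types. Here a sign $+$ or $-$ is prescribed for every triple $a<b<c$ from a finite index set, and one asks for points $(x_a,y_a)$ in the plane such that each determinant
\[
 x_ay_b+x_by_c+x_cy_a-x_by_a-x_cy_b-x_ay_c
\]
is nonzero and has the prescribed sign. This problem is $\ER$-complete (\citealp{Mnev88,Shor91}; see \citealp[section 4]{Matousek14}). Each condition has the form
\begin{equation}\label{eq-ineq}
 \mu_1+\mu_2+\mu_3>\mu_4+\mu_5+\mu_6,
\end{equation}
where every $\mu_l$ is the product of an $x$-variable and a $y$-variable. Translations preserve the determinants, so a solvable system has a solution with all coordinates positive.

\emph{Step 1: blocks of order at most two.}
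Introduce one new variable $h$, and six new variables $w_1,\dots,w_6$ for each inequality \eqref{eq-ineq}. For each of its monomials $\mu_l=xy$ form the block
\begin{equation}\label{eq-blocks}
 \begin{bmatrix} x & -w_l\\ -h & y\end{bmatrix}\quad\text{if } l\le3,
 \qquad
 \begin{bmatrix} w_l & -x\\ -y & h\end{bmatrix}\quad\text{if } l\ge4,
\end{equation}
and add the $1\times1$ block $[\,w_1+w_2+w_3-w_4-w_5-w_6\,]$. Call a nonnegative assignment to the variables \emph{good} if it makes every block a nonsingular M-matrix. By (M1), a good assignment satisfies
\[
 \mu_1+\mu_2+\mu_3>h(w_1+w_2+w_3)\ge h(w_4+w_5+w_6)>\mu_4+\mu_5+\mu_6 .
\]
Conversely, a positive solution of the system extends to a good assignment: take $h=1$, $w_l=\mu_l-\varepsilon$ for $l\le3$, and $w_l=\mu_l+\varepsilon$ for $l\ge4$, with $\varepsilon>0$ small.

\emph{Step 2: three occurrences per variable.}
For each variable $v$, replace its occurrences in the blocks by distinct new variables $v_1,\dots,v_r$, numbered so that occurrences with a plus sign precede those with a minus sign. Append the $1\times1$ blocks $[\,v_{j+1}-v_j\,]$ for $1\le j<r$.

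A good assignment for the old blocks gives one for the new blocks by $v_j=v+j\varepsilon$ with $\varepsilon>0$ small, since the conditions (M1) are open. Conversely, a good assignment for the new blocks has $v_1<\dots<v_r$. Give $v$ the value of the last copy that replaced an occurrence with a plus sign, or the value of $v_1$ if there is none. Every old block is then a Z-matrix that is entrywise at least its new counterpart, so this assignment is good.

Finally, write the direct sum of the new blocks as $\sum_{i=1}^k z_i\A_i$, where $z_1,\dots,z_k$ are all the new variables. Each $z_i$ occurs in at most three entries, with coefficient $\pm1$, and the coefficient $+1$ occurs only on the diagonal. Thus the $\A_i$ have the stated form, and they are computed in polynomial time. Some nonnegative combination of them is a nonsingular M-matrix if and only if the order type is realizable.
\end{proof}

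Unless $\mathrm{NP}=\ER$, neither the block order two nor the number three can be lowered.

\begin{theorem}\label{th-sharp}
For diagonal matrices, \mmatrix{} is in $\mathrm{P}$. For Z-matrices that have at most two nonzero entries each, all equal to $\pm1$, it is in $\mathrm{NP}$, with no assumption on block structure.
\end{theorem}

\begin{proof}
The diagonal case is a linear program. In the second case, replace each input matrix with two entries $+1$ by the two matrices that keep one of these entries. The answer does not change, since raising a diagonal entry preserves nonsingular M-matrices. Now each input has at most one positive entry.

A \emph{selection} chooses, for each row $r$, an input $\A_{i(r)}$ with entry $+1$ at $(r,r)$. Suppose that $\B\pv>0$ with $\pv>0$. By Carath\'eodory's theorem for cones, $\B\pv$ is a nonnegative combination of at most $n$ of the vectors $\A_i\pv$. Each of these has at most one positive coordinate, so the matrices used form a selection. It therefore suffices to guess a selection, and to test in polynomial time whether some combination of its matrices with positive coefficients is a nonsingular M-matrix.

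If $\A_{i(r)}$ has an entry $-1$, denote its position by $(\sigma(r),\tau(r))$. For $\pv>0$ let $\G_\pv$ have the entry $p_{\tau(r)}/p_r$ at $(\sigma(r),r)$ for each such $r$, and zeros elsewhere. Then, for every $\y>0$,
\[
 \Big(\sum_r \frac{y_r}{p_r}\A_{i(r)}\Big)\pv=(\I-\G_\pv)\y .
\]
By (M2) and (M3), the selection succeeds if and only if $\rho(\G_\pv)<1$ for some $\pv>0$. Each column of $\G_\pv$ has at most one nonzero entry, so its nonzero irreducible components are the cycles of the partial map $\sigma$. Hence $\rho(\G_\pv)<1$ if and only if
\[
 \sum_{r\in Z}\big(\log p_{\tau(r)}-\log p_r\big)<0\qquad\text{for every cycle $Z$ of $\sigma$.}
\]
These are at most $n$ strict linear inequalities with integer coefficients in the unknowns $\log p_r$, and linear programming decides their solvability.
\end{proof}

\paragraph{Remarks:}
A block of order two can bound a product from either side, as in \eqref{eq-blocks}. This is what is lost for symmetric inputs, where the problem is a semidefinite program \citep{Vlassis12}. Step 2 adapts the splitting of variables familiar from satisfiability \citep{Tovey84}, and the selection argument is the classical one for Leontief systems \citep{Veinott68}.

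\section{The \gap{} problem}

For nonnegative $n\times n$ matrices $\N_1,\dots,\N_k$ write
\[
 \N_\p=\sum_i\pi_i\N_i,\qquad \rho^*=\min_{\p\in\Delta}\rho(\N_\p).
\]
By (M3), the convex hull of the matrices $\I-\N_i$ contains a nonsingular M-matrix if and only if $\rho^*<1$. Fix a function $\gamma(n)\ge1$.

\begin{problem}[The \gap{} problem with gap $\gamma$]
For nonnegative rational $n\times n$ matrices $\N_1,\dots,\N_k$, answer yes if $\rho^*<1/\gamma(n)$ and no if $\rho^*\ge1$. It is promised that one of the two holds.
\end{problem}

This is \mmatrix{} for the matrices $\I-\N_i$, with the promise that a yes answer would persist for the matrices $\I-\gamma(n)\N_i$. Each lower bound below is therefore a lower bound for \mmatrix{}. We write $L$ for the length of the input, and begin with the upper bounds.

\begin{theorem}\label{th-upper}
For every integer $s\ge1$, some average $\N$ of $s$ of the matrices $\N_i$, repetitions allowed, satisfies
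\begin{equation}\label{eq-avg}
 \rho(\N)\le\Big(1+\frac{n-1}{s}\Big)\rho^* .
\end{equation}
Consequently, for fixed $s$, \gap{} with gap $1+n/s$ is solvable in time $k^sL^{O(1)}$. With any gap $\gamma(n)\ge1+2^{-n}$ it is in (promise) $\mathrm{NP}$.
\end{theorem}

\begin{proof}
We may assume that no $\N_i$ is zero. Let $\lambda>\rho^*$. By (M2) and (M3) there are $\p\in\Delta$ and $\pv>0$ with $\N_\p\pv\le\lambda\pv$. The set
\[
 \Big\{\x\in\mathbb{R}^k:\ \x\ge0,\ \sum_i x_i\N_i\pv\le\lambda\pv\Big\}
\]
is a bounded polyhedron containing $\p$. Let $\x$ be a vertex that maximizes $\sum_ix_i$. Then $\sum_ix_i\ge1$, and $\x$ has at most $n$ nonzero coordinates. Hence
\[
 \sum_i\lfloor(n+s-1)x_i\rfloor>(n+s-1)-n=s-1,
\]
and there are integers $0\le m_i\le(n+s-1)x_i$ with sum $s$. The average $\N=\frac1s\sum_im_i\N_i$ satisfies $\N\pv\le\frac{n+s-1}{s}\lambda\pv$, so $\rho(\N)\le\frac{n+s-1}{s}\lambda$. There are finitely many averages, and letting $\lambda\downarrow\rho^*$ gives \eqref{eq-avg}.

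For gap $1+n/s$, a yes instance thus has an average with $\rho(\N)<1$, and a no instance has none. Each of the at most $k^s$ averages is tested by applying (M1) to $\I-\N$. For gap at least $1+2^{-n}$, take $s=n2^n$ and use the $m_i$, written in binary, as a certificate.
\end{proof}

The next theorem shows that this algorithm cannot be substantially improved. We use two standard assumptions, in the following forms. If $\mathrm{FPT}\ne\mathrm{W}[1]$, then the existence of a clique of size $t$ in a graph with $\nu$ vertices cannot be decided in time $f(t)\nu^{O(1)}$ for any computable $f$ \citep{Downey95}. If the exponential time hypothesis (ETH) holds, then for some $\delta>0$ the 3-colorability of a graph with $\nu$ vertices cannot be decided in time $O(2^{\delta\nu})$ \citep{Impagliazzo01}.

\begin{theorem}\label{th-lower}
The following hold for \gap{}.
\begin{itemize}
\item[(a)] For every $\varepsilon\in(0,1)$, the problem with gap $n^{1-\varepsilon}$ is NP-hard.
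\item[(b)] Suppose that $\gamma(n)\le n/g(n)$ for all large $n$, where $g:\mathbb{N}\to\mathbb{N}$ is computable, nondecreasing and unbounded. Then the problem with gap $\gamma$ has no polynomial-time algorithm unless $\mathrm{FPT}=\mathrm{W}[1]$.
\item[(c)] Under ETH there is $\beta>0$ such that, for every sufficiently large integer $s$, the problem with gap $1+n/s$ cannot be solved in time $O(L^{\beta s})$.
\end{itemize}
\end{theorem}

Part (a) combines the inapproximability of independent sets with the Motzkin--Straus identity, which also underlies the reduction of \citet{Vlassis12}. Parts (b) and (c) need a different construction. We split a solution of a constraint system into $m$ short shares, any $d$ of which determine it. One diagonal block forces a combination of small spectral radius to contain at least $d$ shares. A second block has a heavy cycle whenever the shares present decode to a violated constraint. The gap is then of order $m/d$, and the task is to keep the dimension comparable to $m$.

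Let $t\ge2$ be an integer, $q$ a prime, and $X$ a subset of the field $\F_q$ with $c=|X|\ge t$. Let $\Pol$ be the set of the $q^t$ polynomials over $\F_q$ of degree less than $t$. For $R\in\Pol$ and $1\le i\le t$, let $R_i$ be its coefficient of degree $i-1$.

A \emph{constraint system} has variables $v_{b,i}$, for $1\le b\le r$ and $1\le i\le t$, with values in $\Pol$. It is specified by a nonempty set of forbidden pairs $\{(b,i,u),(b',i',u')\}$, where $(b,i)\ne(b',i')$ and $u,u'\in\Pol$. It is satisfiable if the variables can be assigned so that no forbidden pair has both $v_{b,i}=u$ and $v_{b',i'}=u'$.

A list of functions $f_1,\dots,f_m:X\to\F_q$ is \emph{$d$-spread} if, for every set $J$ of $d$ indices, there are at least $t$ points $x\in X$ at which the functions $f_j$, $j\in J$, take at least $t$ distinct values.

\begin{lemma}\label{lem-gap}
From a constraint system and a $d$-spread list of $m\ge d$ functions one can construct $k=mq^{rc}$ nonnegative integer matrices of order $n$, where
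\begin{equation}\label{eq-order}
 m\le n\le m+r^2t^42^cq^{4t},
\end{equation}
such that $\rho^*\le2d/m$ if the system is satisfiable, and $\rho^*\ge1$ if it is not. The time needed is bounded by a fixed polynomial in $k$ and the right-hand side of \eqref{eq-order}.
\end{lemma}

\begin{proof}
Introduce Boolean variables $[b,x,y,z]$, called \emph{atoms}, for $1\le b\le r$, $x\in X$ and $y,z\in\F_q$. Define the monotone formulas
\begin{align*}
 \Psi_{b,i,u}&=\bigvee_{\substack{S\subseteq X\\|S|=t}}\ \bigwedge_{x\in S}\ \bigvee_{\substack{R\in\Pol\\R_i=u(x)}}\ \bigvee_{\substack{T\subseteq\F_q\\|T|=t}}\ \bigwedge_{y\in T}\ [b,x,y,R(y)],\\
 \Phi&=\bigvee_{\{(b,i,u),(b',i',u')\}\text{ forbidden}}\big(\Psi_{b,i,u}\wedge\Psi_{b',i',u'}\big).
\end{align*}
Each $\Psi_{b,i,u}$ has at most $2^c\cdot t\cdot q^{t-1}\cdot q^t\cdot t$ leaves, and there are at most $(rtq^t)^2/2$ forbidden pairs. So $\Phi$ has at most $r^2t^42^cq^{4t-1}$ leaves.

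Turn $\Phi$ into an acyclic network with a source and a sink: a leaf becomes an arc labelled by its atom, a conjunction becomes a series connection, and a disjunction a parallel connection. The network has at most $r^2t^42^cq^{4t}$ nodes. The formula $\Phi$ is true if and only if some path from source to sink uses only arcs with true labels.

The matrices are indexed by the pairs $(j,w)$, where $1\le j\le m$ and $w$ is a function from $\{1,\dots,r\}\times X$ to $\F_q$. There are $k$ such pairs. We say that $(j,w)$ \emph{owns} the atoms $[b,x,f_j(x),w(b,x)]$, for all $b$ and $x$. Let $\W_{j,w}$ be the zero-one adjacency matrix, on the nodes of the network, of the arcs whose labels $(j,w)$ owns, together with a return arc from sink to source. With $\e_j\in\mathbb{R}^m$, put
\begin{equation}\label{eq-N}
 \N_{j,w}=\begin{bmatrix}2d\,\e_j\e_j^\top&\mathbf{0}\\ \mathbf{0}&2k\,\W_{j,w}\end{bmatrix}.
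\end{equation}
The bounds on the order and on the time follow from the counts above.

\emph{The satisfiable case.}
Let $(v_{b,i})$ be a satisfying assignment, and set
\[
 Q_b(x,y)=\sum_{i=1}^t v_{b,i}(x)\,y^{i-1},\qquad w_j(b,x)=Q_b(x,f_j(x)).
\]
Let $\p$ give weight $1/m$ to each pair $(j,w_j)$. Declare true exactly the atoms owned by these pairs. Every true atom $[b,x,y,z]$ has $z=Q_b(x,y)$.

Suppose that $\Psi_{b,i,u}$ is true, as witnessed by $S$. For each $x\in S$, the witnessing polynomial $R$ agrees with $Q_b(x,\cdot)$ at $t$ points and hence equals it. Therefore $u(x)=R_i=v_{b,i}(x)$ at the $t$ points of $S$, so $u=v_{b,i}$. Since the assignment is satisfying, $\Phi$ is false. The digraph of the second block of $\N_\p$ then has no path from source to sink, and so has no cycle. That block is nilpotent, and $\rho(\N_\p)=2d/m$.

\emph{The unsatisfiable case.}
Suppose that $\rho(\N_\p)<1$ for some $\p\in\Delta$. Call $(j,w)$ \emph{heavy} if $\pi_{j,w}\ge1/(2k)$, and declare true exactly the atoms owned by heavy pairs. The heavy pairs have total weight at least $1/2$, while the first block gives $\sum_w\pi_{j,w}<1/(2d)$ for each $j$. Hence at least $d$ indices $j$ occur in heavy pairs.

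As the list is $d$-spread, there are a $t$-set $S\subseteq X$ and $t$-sets $T_x\subseteq\F_q$, $x\in S$, such that each $y\in T_x$ equals $f_j(x)$ for some heavy pair $(j,w)$. For all $b$, $x\in S$ and $y\in T_x$ we can therefore choose $z_{b,x,y}$ with $[b,x,y,z_{b,x,y}]$ true. Now interpolate twice. Let $R^{b,x}\in\Pol$ take the value $z_{b,x,y}$ at each $y\in T_x$, and let $v_{b,i}\in\Pol$ take the value $R^{b,x}_i$ at each $x\in S$. By construction, $\Psi_{b,i,v_{b,i}}$ is true for all $b$ and $i$.

The assignment $(v_{b,i})$ contains a forbidden pair, so $\Phi$ is true. A path with true labels and the return arc form a cycle along which all entries of $\N_\p$ are at least one. Thus $\rho(\N_\p)\ge1$, a contradiction.
\end{proof}

\begin{proof}[Proof of theorem \ref{th-lower}]
(a) Let $\C$ be the adjacency matrix of a graph with $n$ vertices and independence number $\alpha$. For every $\eta\in(0,1/2)$ it is NP-hard to distinguish $\alpha\ge n^{1-\eta}$ from $\alpha\le n^\eta$ \citep{Hastad99,Zuckerman07}. Take a rational $\eta<\varepsilon/2$, and put $\theta=\lceil n^\eta\rceil$ and $\N_i=\theta\,\e_i\e_i^\top(\I+\C)$ for $1\le i\le n$.

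With $\D=\operatorname{diag}(\p)$, the matrix $\N_\p=\theta\D(\I+\C)$ has the same spectrum as $\theta\D^{1/2}(\I+\C)\D^{1/2}$. The Rayleigh quotient at the unit vector $(\sqrt{\pi_i})_i$ gives $\rho(\N_\p)\ge\theta\,\p^\top(\I+\C)\p$, and $\min_{\p\in\Delta}\p^\top(\I+\C)\p=1/\alpha$ \citep{Motzkin65}. When $\p$ is uniform on a maximum independent set, $\rho(\N_\p)=\theta/\alpha$. Hence $\rho^*=\theta/\alpha$. If $\alpha\le n^\eta$, this is at least one. If $\alpha\ge n^{1-\eta}$, it is at most $2n^{2\eta-1}$, which is less than $n^{\varepsilon-1}$ for large $n$.

\medskip
(b) We are given a graph with $\nu$ vertices and a clique size $t\ge2$. Put
\[
 r=1,\qquad c=5t,\qquad d=t^{4t},\qquad a=1+t^42^{5t}.
\]
Compute from $t$ an integer $n_0$ such that $g(n)>2ad$ and $\gamma(n)\le n/g(n)$ for all $n\ge n_0$. Let $q$ be the least prime that is at least $\max\{5t,n_0,\nu^{1/t}\}$, and let $X$ be any $c$-subset of $\F_q$. Pad the graph with isolated vertices and identify its vertex set with $\Pol$. Forbid $\{(1,i,u),(1,i',u')\}$ whenever $i\ne i'$ and $u,u'$ are equal or nonadjacent. The system is satisfiable if and only if the graph has a clique of size $t$.

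Let $f_1,\dots,f_m$ be all the $m=q^{4t}$ polynomials of degree less than $4t$. Such a polynomial is determined by its values at any $4t$ points. If $d$ of them took fewer than $t$ values at each of $4t$ points, we would have $d\le(t-1)^{4t}$, which is false. Since $|X|=5t$, the list is $d$-spread.

Lemma \ref{lem-gap} gives matrices of order $n$ with $n_0\le m\le n\le am$. Without a clique, $\rho^*\ge1$. With a clique,
\[
 \rho^*\le\frac{2d}{m}\le\frac{2ad}{n}<\frac{g(n)}{n}\le\frac1{\gamma(n)} .
\]
By Bertrand's postulate, $k=q^{9t}$ and $am$ are at most $f(t)\nu^9$ for a computable $f$. A polynomial-time algorithm for gap $\gamma$ would therefore give $\mathrm{FPT}=\mathrm{W}[1]$.

\medskip
(c) Fix $s\ge18$ and let $t=\lfloor s/9\rfloor$, so that $t\ge2$ and $9t\le s\le18t$. We are given a graph with at least one edge and with $\nu$ vertices, where $\nu$ is assumed large in terms of $t$. Take a prime $q$ with $\nu\le q\le2\nu$, and put
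\[
 \ell=\lfloor t\log_3q\rfloor,\qquad r=\Big\lceil\frac{\nu}{t\ell}\Big\rceil,\qquad c=14t,\qquad d=2t,\qquad m=q^{6t}.
\]
Split the vertices into $rt$ groups of size at most $\ell$, one for each variable $v_{b,i}$. As $3^\ell\le q^t$, we can fix a map from $\Pol$ onto the set of all assignments of three colors to each group. Forbid a pair of values if the union of the two groups then contains a monochromatic edge. The system is satisfiable if and only if the graph is 3-colorable.

To find a $d$-spread list, fix a $c$-subset $X$ of $\F_q$ and choose all values $f_j(x)$ independently and uniformly. A fixed set of $2t$ of the functions takes fewer than $t$ values at a fixed point with probability at most $q^{t-1}t^{2t}q^{-2t}\le q^{-t}$. If the set violates the spread condition, this happens at $13t$ or more points. The expected number of violating sets is therefore at most
\[
 m^{2t}\cdot2^{14t}q^{-13t^2}=2^{14t}q^{-t^2}<1 .
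\]
Fixing the values one at a time, without increasing the conditional expectation, gives a $d$-spread list. Each conditional expectation is a sum of at most $q^{12t^2}$ probabilities, each computed by enumerating at most $q^{28t^2}$ cases. For fixed $t$ this takes time polynomial in $\nu$.

Apply lemma \ref{lem-gap}. Since $r\le q$, $6t\ge4t+4$ and $q$ is large, \eqref{eq-order} gives $m\le n\le2m$. If the graph is not 3-colorable, then $\rho^*\ge1$. If it is, then, as $n>72t$,
\[
 \rho^*\le\frac{4t}{m}\le\frac{8t}{n}<\frac{1}{1+n/(9t)}\le\frac1{1+n/s}.
\]
From $\ell\ge\frac t2\log_3q$ we get $k=q^{6t+14tr}\le q^{20t}\,3^{28\nu/t}$. For fixed $t$, the order of the matrices and the bit length of their entries are polynomial in $\nu$. Since $3^{28}<2^{45}$, the instance has length $L\le2^{45\nu/t}$ for large $\nu$. For large $\nu$ it is constructed in time $2^{K\nu/t}$, where $K$ is an absolute constant.

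An algorithm with running time $O(L^{\beta s})$ would thus decide 3-colorability in time $O(2^{K\nu/t}+2^{810\beta\nu})$. Let $\delta$ be the constant given by ETH and take $\beta=\delta/810$. This is a contradiction as soon as $t\ge K/\delta$.
\end{proof}

\paragraph{Remarks:}
The table collects the results. Its first line is theorem \ref{th-er} with $\N_i=\I-\A_i$, and $g$ is as in theorem \ref{th-lower}.
\begin{center}
\begin{tabular}{ll}
gap $\gamma(n)$ & complexity\\ \hline
$1$ & $\ER$-complete\\
from $1+2^{-n}$ to $n^{1-\varepsilon}$ & NP-complete (as a promise problem)\\
at most $n/g(n)$ & not in P unless $\mathrm{FPT}=\mathrm{W}[1]$\\
$1+n/s$ & time $L^{O(s)}$, and $L^{\Omega(s)}$ under ETH
\end{tabular}
\end{center}
The idea of creating a gap by encoding a solution, so that any few symbols reveal it, comes from the work of \citet{Marx13} on antimonotone circuit satisfiability. The shares are a bivariate form of the secret sharing scheme of \citet{Shamir79}. What is needed in addition here is a decoder whose size is comparable to the number of shares, and the two rounds of interpolation provide it. Trade-offs between time and gap in the spirit of part (c) are known for cliques under the gap version of ETH \citep{Chalermsook20}. Searching a regular grid on the simplex is also a known method for quadratic objectives \citep{Bomze02}.

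\section{Corollaries}

The polytopes constructed above consist of Z-matrices. The hardness results therefore carry over to every condition that characterizes nonsingular M-matrices among Z-matrices, such as having a nonnegative inverse or having no real eigenvalue that is nonpositive. We single out two problems shown to be NP-hard by \citet{Vlassis12} and \citet{Vlassis14}.

\begin{problem}[Hurwitz combination]
Decide whether the convex hull of a list of rational matrices contains a Hurwitz matrix.
\end{problem}

This problem is $\ER$-complete. For membership, $\B$ is Hurwitz if and only if the Lyapunov equation $\B^\top\mathbf{P}+\mathbf{P}\B=-\I$ has a solution of the form $\mathbf{P}=\mathbf{Q}^\top\mathbf{Q}$. For hardness, negate the matrices of theorem \ref{th-er}. The resulting instances consist of tridiagonal Metzler matrices with at most three nonzero entries each, and every matrix in their convex hull has real spectrum.

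\begin{problem}[Smallest spectral radius]
For a list of nonnegative rational $n\times n$ matrices, find a convex combination whose spectral radius is as small as possible.
\end{problem}

Deciding whether the minimum is below one is $\ER$-complete, even for tridiagonal matrices with entries in $\{0,1,2\}$: use (M3) and the matrices $\I-\A_i$ from theorem \ref{th-er}. By \eqref{eq-avg}, the best average of $s$ inputs is within a factor $1+(n-1)/s$ of the minimum, however many inputs there are. For fixed $s$ it can be found in polynomial time, by isolating and comparing the largest real roots of the characteristic polynomials.

Conversely, an algorithm that returns a rational $\p\in\Delta$ with $\rho(\N_\p)\le\gamma(n)\rho^*$ solves \gap{} with gap $\gamma$, after one application of (M1). Thus, unless $\mathrm{FPT}=\mathrm{W}[1]$, polynomial time achieves the factor $1+\kappa n$ for every constant $\kappa>0$, but no computably sublinear factor, not even $n/\log\log n$.

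\begin{thebibliography}{99}

\bibitem[Berman and Plemmons(1994)]{Berman94}
Berman, A. and Plemmons, R.~J. (1994).
\emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM.

\bibitem[Bomze and de~Klerk(2002)]{Bomze02}
Bomze, I.~M. and de~Klerk, E. (2002).
Solving standard quadratic optimization problems via linear, semidefinite and copositive programming.
\emph{J. Global Optim.}, 24:163--185.

\bibitem[Chalermsook et~al.(2020)]{Chalermsook20}
Chalermsook, P., Cygan, M., Kortsarz, G., Laekhanukit, B., Manurangsi, P., Nanongkai, D., and Trevisan, L. (2020).
From gap-exponential time hypothesis to fixed parameter tractable inapproximability: clique, dominating set, and more.
\emph{SIAM J. Comput.}, 49:772--810.

\bibitem[Downey and Fellows(1995)]{Downey95}
Downey, R.~G. and Fellows, M.~R. (1995).
Fixed-parameter tractability and completeness II: On completeness for W[1].
\emph{Theoret. Comput. Sci.}, 141:109--131.

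\bibitem[Fercoq(2014)]{Fercoq14}
Fercoq, O. (2014).
Perron vector optimization applied to search engines.
\emph{Appl. Numer. Math.}, 75:77--99.

\bibitem[H{\aa}stad(1999)]{Hastad99}
H{\aa}stad, J. (1999).
Clique is hard to approximate within $n^{1-\varepsilon}$.
\emph{Acta Math.}, 182:105--142.

\bibitem[Impagliazzo et~al.(2001)]{Impagliazzo01}
Impagliazzo, R., Paturi, R., and Zane, F. (2001).
Which problems have strongly exponential complexity?
\emph{J. Comput. System Sci.}, 63:512--530.

\bibitem[Marx(2013)]{Marx13}
Marx, D. (2013).
Completely inapproximable monotone and antimonotone parameterized problems.
\emph{J. Comput. System Sci.}, 79:144--151.

\bibitem[Matou\v{s}ek(2014)]{Matousek14}
Matou\v{s}ek, J. (2014).
Intersection graphs of segments and $\ER$. arXiv:1406.2636.

\bibitem[Mn\"ev(1988)]{Mnev88}
Mn\"ev, N.~E. (1988).
The universality theorems on the classification problem of configuration varieties and convex polytopes varieties.
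In \emph{Topology and Geometry: Rohlin Seminar}, Lecture Notes in Math. 1346, pages 527--543. Springer.

\bibitem[Motzkin and Straus(1965)]{Motzkin65}
Motzkin, T.~S. and Straus, E.~G. (1965).
Maxima for graphs and a new proof of a theorem of Tur\'an.
\emph{Canad. J. Math.}, 17:533--540.

\bibitem[Shamir(1979)]{Shamir79}
Shamir, A. (1979).
How to share a secret.
\emph{Comm. ACM}, 22:612--613.

\bibitem[Shor(1991)]{Shor91}
Shor, P.~W. (1991).
Stretchability of pseudolines is NP-hard.
In \emph{Applied Geometry and Discrete Mathematics: The Victor Klee Festschrift}, pages 531--554. AMS.

\bibitem[Suilen and P\'erez(2026)]{Suilen26}
Suilen, M. and P\'erez, G.~A. (2026).
The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698.

\bibitem[Tovey(1984)]{Tovey84}
Tovey, C.~A. (1984).
A simplified NP-complete satisfiability problem.
\emph{Discrete Appl. Math.}, 8:85--89.

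\bibitem[Veinott(1968)]{Veinott68}
Veinott, A.~F. (1968).
Extreme points of Leontief substitution systems.
\emph{Linear Algebra Appl.}, 1:181--194.

\bibitem[Vlassis(2012)]{Vlassis12}
Vlassis, N. (2012).
NP-hardness of polytope M-matrix testing and related problems. arXiv:1206.2059.

\bibitem[Vlassis and Jungers(2014)]{Vlassis14}
Vlassis, N. and Jungers, R.~M. (2014).
Polytopic uncertainty for linear systems: New and old complexity results.
\emph{Systems Control Lett.}, 67:9--13. arXiv:1310.1930.

\bibitem[Zuckerman(2007)]{Zuckerman07}
Zuckerman, D. (2007).
Linear degree extractors and the inapproximability of max clique and chromatic number.
\emph{Theory Comput.}, 3:103--128.

\end{thebibliography}

\end{document}
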